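\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{estalg}{Estimate on algebraic error}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pm}{\mathbf{\Pi}}
\newcommand{\sv}{\operatorname{sv}}

\title{Locally reliable a posteriori estimates of the algebraic error\\ based on multilevel decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel a posteriori estimates measure the algebraic error of a finite element approximation in the global energy norm. They do not determine the error in a given element, where it may be caused by distant residuals. We construct upper and lower bounds on the algebraic error in every element, without unknown constants. The two bounds differ by at most a prescribed fraction of the surrounding error, in which the error $k$ element layers away has the weight $(1+k)^{-s}$ and $s$ is arbitrary. The result concerns piecewise linear elements for Dirichlet diffusion problems on polytopes in two and three dimensions, with a measurable scalar coefficient of bounded contrast. The mesh is obtained by $J\ge0$ uniform refinements of any shape-regular mesh. For $N$ unknowns, all bounds are evaluated in $O(N(1+2^{-J}\log\log N))$ arithmetic operations. This cost is linear as soon as $2^J\ge\log\log N$, with a constant independent of the size of the coarsest problem. It is preceded by a setup, needed once per matrix, which takes $N\log^{O(1)}N$ expected operations and succeeds with probability at least $1-1/N$. On quasi-uniform and algebraically graded meshes we also obtain an iteration of the same cost that contracts uniformly in all norms $L^p$ and $W^{1,p}$, $1\le p\le\infty$.
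\end{abstract}

\section{Introduction}\label{sec:intro}

A hierarchy of meshes serves both for solving a discretized partial differential equation and for estimating the error of the computed approximation. Sums of scaled residual norms over the levels give two-sided estimates of the energy norm of the error; see \cite{Ruede,HS} and the related estimate in \cite{BJR}. Vacek, Pape\v{z} and Strako\v{s} \cite{VPS} showed how to keep such estimates efficient when the coarsest problem is large. They treat the coarsest term by conjugate gradients, with a number of iterations that grows with that problem.

A global norm does not say where the error is. Pape\v{z}, Liesen and Strako\v{s} \cite{PLS} demonstrated that the algebraic error can dominate in parts of the domain although its norm is well below that of the discretization error. A safe stopping criterion therefore needs local information. Flux reconstructions \cite{PSV,PRVW} provide elementwise indicators, but the upper bounds proved for them are global. The obstacle is \emph{pollution}: the error in an element depends on the residual everywhere. Local estimates of the discretization error meet the same obstacle and contain a separate pollution term, which is controlled by a global estimator; see, e.g., \cite{LN,GL}.

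Pollution can be resolved by solving the residual equation to a relative accuracy that is a negative power of the number $N$ of unknowns. Even with a preconditioner of linear cost, such as multigrid or that of \cite{LPS}, this takes $O(N\log N)$ operations for each residual. Hierarchical approximations of the inverse \cite{BH,Boerm,FMP} reach this accuracy with ranks that are powers of $\log N$. Variable-order methods \cite{Sauter} have linear cost, but they rely on expansions of a smooth, known kernel.

In this text we show that local bounds can be evaluated at the same order of cost as one multigrid cycle. For any fixed $s$ and $\varepsilon$ we compute numbers $\eta(K)$ and $\zeta(K)$ such that the algebraic error $e$ satisfies, in every element $K$,
\[
 \bigl|\,\|e\|_{a,K}-\eta(K)\bigr|\le\zeta(K)\le(d+1)\,\varepsilon\max_z\frac{\|e\|_{a,\omega_z}}{\varrho(K,z)^{s}} .
\]
Here $\|\cdot\|_a$ is the energy norm, $\omega_z$ is the patch of the node $z$, and $\varrho(K,z)$ is one plus the distance from $K$ to $z$ counted in mesh edges. After a setup of nearly linear cost, all these numbers are obtained in $O(N(1+2^{-J}\log\log N))$ operations, where $J\ge0$ is the number of uniform refinements. The constant depends only on $s$, $\varepsilon$, the shape regularity, and the contrast of the coefficient. No quasi-uniformity or elliptic regularity is assumed. To our knowledge, no such bounds were known with an evaluation cost below $N\log N$. On algebraically graded meshes, the construction also gives an iteration with a mesh-independent contraction number in the maximum norm. For the standard two-grid method in two dimensions, a logarithmic factor in that norm is unavoidable \cite{Reusken}.

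The main step is that a \emph{bounded} rank yields any algebraic order of accuracy, provided that sources and targets are separated by a power of the problem size. We prove this by the determinant argument that Colding and Minicozzi \cite{CM} and Kleiner \cite{Kleiner} used to count harmonic functions of polynomial growth. It leads to a nested dissection \cite{George} with only $\log\log N$ levels, each of linear cost. The transfers to these levels are then shared by means of the marching technique of Bank and Rose \cite{BR}.

The result is asymptotic, its constants are large, and exact arithmetic is assumed. The setup costs more than one accurate solve, so it pays off only if many residuals occur for the same matrix. We do not bound the local discretization error.

Section~\ref{sec:notation} fixes the setting. The estimates are derived in Section~\ref{sec:estimates}, and their efficiency is shown in Section~\ref{sec:efficiency}. Section~\ref{sec:comp} contains the main construction, and Section~\ref{sec:concl} concludes. The technical tools are proved in the appendices: mesh geometry in Appendix~\ref{app:mesh}, low-rank approximation in Appendix~\ref{app:rank}, and marching in Appendix~\ref{app:march}.

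\section{Model problem and notation}\label{sec:notation}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded open polytope, let $f\in L^2(\Omega)$, and let $\alpha$ be measurable with $1\le\alpha\le\Lambda$. We seek $u\in H^1_0(\Omega)$ with
\[
 a(u,w):=\int_\Omega\alpha\,\nabla u\cdot\nabla w=\int_\Omega fw\qquad\forall w\in H^1_0(\Omega).
\]
We write $\|w\|_\omega$ for the norm in $L^2(\omega)$ and $\|w\|_{a,\omega}=\|\alpha^{1/2}\nabla w\|_\omega$, omitting $\omega$ if $\omega=\Omega$. Functions are extended by zero to $\R^d$. Balls $B(x,t)$ are closed and have positive radius. For vectors and matrices, $\|\cdot\|$ is the Euclidean and the spectral norm, and $\sv_k$ is the $k$th largest singular value. Logarithms have base two.

\subsection{Meshes}

Let $\T_0$ be a conforming simplicial mesh of $\Omega$, and let $\T=\T_J$ result from $J\ge0$ uniform refinements. In two dimensions a refinement divides each triangle into four congruent ones. In three dimensions we use Freudenthal's rule \cite{Bey}. Let $\gamma$ bound the ratio of the diameter and the inradius of the elements of $\T$.

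By $\K$ we denote the set of free (interior) nodes, and we assume $N=\#\K\ge16$. The hat function of $z\in\K$ is $\phi_z$, its support is $\omega_z$, and $h_z$ is the diameter of $\omega_z$. Two free nodes are \emph{neighbours} if they share an element. Paths and connected sets refer to this graph. Let $\varrho(y,z)$ be the least number of nodes in a path from $y$ to $z$, so that $\varrho(z,z)=1$. If there is no path, $\varrho(y,z)=\infty$, and we use $0\cdot\infty=0$. For a union $\omega$ of closed elements, $\varrho(\omega,z)$ is the minimum of $\varrho(y,z)$ over $y\in\K\cap\omega$.

The letters $C,c$ denote positive constants that depend only on $\gamma$, $\Lambda$, and the accuracy parameters of the statement at hand.

\subsection{Discretization and residual}

Let $V$ be spanned by the normalized hat functions $\psi_z=\phi_z/\|\phi_z\|_a$, $z\in\K$. The coefficient vector of $w\in V$ in this basis is $\mat w$. Let $u_J\in V$ be the Galerkin solution, $v_J\in V$ any approximation, and $e=u_J-v_J$ the algebraic error. Then $\A\mat e=\mat r$, where
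\[
 \A_{yz}=a(\psi_z,\psi_y),\qquad \mat r_z=\int_\Omega f\psi_z-a(v_J,\psi_z).
\]
We have $|\A_{yz}|\le1$ and $\|\A\|\le d+1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:res}
 |\mat r_z|\le\min\bigl\{\|e\|_{a,\omega_z},\ \|u-v_J\|_{a,\omega_z}\bigr\}.
\end{equation}

For $P\subset\K$, let $V(P)$ be the span of $\psi_z$, $z\in P$, and let $\I_P$ be the diagonal projection onto the indices in $P$. Let $\G_P$ be the inverse of the principal submatrix of $\A$ on $P$, padded with zeros. For $P'\subset P$ we have $\G_P\A\G_{P'}=\G_{P'}$ and $\I_{P'}(\I-\A\G_{P'})=0$. Therefore
\begin{equation}\label{eq:diff}
 \G_P-\G_{P'}=\G_P\,\I_{P\setminus P'}\,(\I-\A\G_{P'}).
\end{equation}
A function $w\in V$ is \emph{harmonic} at $z$ if $a(w,\psi_z)=0$.

\section{Local error estimates}\label{sec:estimates}

\subsection{Estimates based on scaled residuals}

By \eqref{eq:res}, the residual on the finest level bounds the local error from below. It cannot bound it from above, since $e$ may be nonzero and harmonic in a large region.

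The multilevel estimates of \cite{Ruede,HS,VPS} add the terms $|a(e,\phi_z^{(j)})|/\|\phi_z^{(j)}\|_a$, where $\phi^{(j)}_z$ are the hat functions of the coarser meshes $\T_j$. These terms reach far. Take $\alpha=1$ and $e=\phi_z$ for a free node $z$ of $\T_0$, and put $k=2^{J-j}$. On $\omega_z$ we have $\nabla\phi_z^{(j)}=k^{-1}\nabla e$, so the term equals $k^{-d/2}\|e\|_a$. If its square is distributed over the support of $\phi_z^{(j)}$, elements about $k$ layers away receive an indicator of order $k^{-d}\|e\|_a$, although $e$ vanishes there. The exponent $d$ is fixed, and it is too small for these contributions to be summable uniformly in $J$.

\subsection{New estimate derived from a localized approximate inverse}

We use an approximate inverse whose \emph{error} decays rapidly away from the diagonal, although $\A^{-1}$ does not. The following theorem is the main result. It is proved in Section~\ref{sec:comp}.

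\begin{thm}\label{thm:main}
Let $s>0$ and $0<\varepsilon\le1$. In the setting of Section~\ref{sec:notation} there exist a matrix $\mat B$ and a symmetric matrix $\mat E$ with the following properties.
\begin{itemize}
\item[(i)] For all $y,z\in\K$,
\begin{equation}\label{eq:schur}
 \bigl|[\A^{-1}-\mat B]_{yz}\bigr|\le\mat E_{yz},\qquad \sum_{z\in\K}\mat E_{yz}\,\varrho(y,z)^s\le\varepsilon .
\end{equation}
\item[(ii)] The matrices $\mat B$ and $\mat E$ can be applied to a vector in $CN(1+2^{-J}\log\log N)$ operations.
\item[(iii)] A randomized algorithm constructs such matrices, with probability at least $1-1/N$, in an expected number of $CN\log^CN$ operations.
\end{itemize}
The constant $C$ depends only on $\gamma$, $\Lambda$, $s$, and $\varepsilon$.
\end{thm}

Let $\tilde e\in V$ have the coefficient vector $\mat B\mat r$, and put $\zeta_y=\sum_z\mat E_{yz}|\mat r_z|$. For a union $\omega$ of elements define
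\[
 \eta(\omega)=\|\tilde e\|_{a,\omega},\qquad \zeta(\omega)=\Bigl((d+1)\sum_{y\in\K\cap\omega}\zeta_y^2\Bigr)^{1/2}.
\]
By \eqref{eq:schur}, the $y$th coefficient of $e-\tilde e$ has modulus at most $\zeta_y$. An element has $d+1$ vertices, so
\[
 \|e-\tilde e\|^2_{a,\omega}\le(d+1)\sum_{K\subset\omega}\ \sum_{y\in\K\cap K}\zeta_y^2\,\|\psi_y\|_{a,K}^2\le\zeta(\omega)^2 .
\]
This yields the following bounds.

\begin{estalg}
For every $v_J\in V$ and every union $\omega$ of elements,
\begin{equation}\label{eq:enclosure}
 \eta(\omega)-\zeta(\omega)\le\|e\|_{a,\omega}\le\eta(\omega)+\zeta(\omega).
\end{equation}
Moreover, $|e(x)-\tilde e(x)|\le\sum_y\zeta_y\psi_y(x)$ at every point $x\in\Omega$.
\end{estalg}

Only $CN$ elements have a free vertex, and $e$ vanishes on the others. Hence the bounds for all elements together are obtained at the cost stated in Theorem~\ref{thm:main}(ii).

\section{Efficiency of the local estimates}\label{sec:efficiency}

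Let $w_z\ge0$ be weights with $w_y\le C_w\,\varrho(y,z)^sw_z$ whenever $\varrho(y,z)<\infty$. The symmetric matrix with entries $\mat E_{yz}\varrho(y,z)^s$ has row and column sums at most $\varepsilon$. Schur's test gives
\begin{equation}\label{eq:lp}
 \|(w_y\zeta_y)_y\|_{\ell^p}\le C_w\,\varepsilon\,\|(w_z\mat r_z)_z\|_{\ell^p},\qquad1\le p\le\infty .
\end{equation}

\subsection{Efficiency in the local energy norm}

The weights $w_z=\varrho(\omega,z)^{-s}$ are admissible with $C_w=1$. We use \eqref{eq:lp} with $p=\infty$ and $p=2$, and then \eqref{eq:res}.

\begin{cor}\label{cor:eff}
For every element $K$ and every union $\omega$ of elements,
\begin{equation}\label{eq:eff}
 \zeta(K)\le(d+1)\,\varepsilon\max_{z\in\K}\frac{\|e\|_{a,\omega_z}}{\varrho(K,z)^s},\qquad
 \zeta(\omega)^2\le(d+1)\,\varepsilon^2\sum_{z\in\K}\frac{\|e\|^2_{a,\omega_z}}{\varrho(\omega,z)^{2s}} .
\end{equation}
Both inequalities remain true with $u-v_J$ in place of $e$.
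\end{cor}

Each bound in \eqref{eq:enclosure} differs from the true error by at most $2\zeta(\omega)$. For the whole domain, the efficiency index of the upper bound is thus at most $1+2(d+1)\varepsilon$.

Given local tolerances $\mathrm{tol}_K$, the stopping test $\eta(K)+\zeta(K)\le\mathrm{tol}_K$ guarantees $\|e\|_{a,K}\le\mathrm{tol}_K$. Conversely, the test is passed as soon as
\[
 \bigl(1+2(d+1)\varepsilon\bigr)\,\|e\|_{a,\omega_z}\le\varrho(K,z)^s\,\mathrm{tol}_K\qquad\forall z\in\K .
\]

The corrected approximation $v_J+\tilde e$ has algebraic error at most $\zeta(K)$ in $K$. If $v_J$ is the Galerkin solution on a coarser level, the last assertion of Corollary~\ref{cor:eff} bounds this error, in every element, by a small multiple of the surrounding discretization error of that level.

\subsection{Efficiency in Lebesgue and Sobolev norms}

Norms other than the energy norm involve powers of the local mesh size. These are admissible weights if the mesh is \emph{algebraically graded}, i.e., if for some $C_g\ge1$ and $g\ge0$
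\begin{equation}\label{eq:grading}
 h_y\le C_g\,\varrho(y,z)^g\,h_z\qquad\text{whenever }\varrho(y,z)<\infty .
\end{equation}
Quasi-uniform meshes satisfy this with $g=0$.

\begin{cor}\label{cor:lp}
Assume \eqref{eq:grading} and $s\ge3g$. There is a constant $C_0$ depending only on $\gamma$ and $\Lambda$ such that
\[
 \|\nabla^k(e-\tilde e)\|_{L^p(\Omega)}\le C_0C_g^3\,\varepsilon\,\|\nabla^ke\|_{L^p(\Omega)},\qquad k=0,1,\quad1\le p\le\infty .
\]
\end{cor}

\begin{proof}
Put $\beta=d/p-k+1-d/2$, so that $|\beta|\le3$. By scaling, $\|\nabla^k\psi_y\|_{L^p}\le Ch_y^\beta$. The left-hand side is therefore at most $C\|(h_y^\beta\zeta_y)_y\|_{\ell^p}$. By \eqref{eq:res} and inverse estimates, $h_z^\beta|\mat r_z|\le C\|\nabla^ke\|_{L^p(\omega_z)}$. Apply \eqref{eq:lp} with $w_z=h_z^\beta$ and $C_w=C_g^3$.
\end{proof}

For small $\varepsilon$, the norms of $\tilde e$ are thus two-sided estimates of the corresponding norms of $e$. The step $v_J\mapsto v_J+\tilde e$ is a contraction in all these norms at once, also on nonconvex domains and for discontinuous coefficients.

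\section{Computability of the local estimates}\label{sec:comp}

We now prove Theorem~\ref{thm:main}. Sections~\ref{sec:tree}--\ref{sec:hier} give a deterministic construction satisfying (i) and (ii). Section~\ref{sec:setup} shows how to carry it out quickly. We put $\nu=s+8$ and fix a sufficiently large constant $n_0=n_0(\gamma,\Lambda,s,\varepsilon)$.

\subsection{Multilevel decomposition of the inverse}\label{sec:tree}

We build a forest of connected sets $P\subset\K$ and write $n_P=\#P$. The roots are the connected components of $\K$. A set with $n_P\le n_0$ is a \emph{leaf}, and the other sets are \emph{inner}. For an inner set, Lemma~\ref{lem:sep} gives $\Gamma_P\subset P$ with
\begin{equation}\label{eq:Gamma}
 \#\Gamma_P\le Cn_P^{1-1/(2d)}
\end{equation}
such that the components of $P\setminus\Gamma_P$ have at most $\sqrt{n_P}$ nodes. These components are the children of $P$. Since $\G_{P\setminus\Gamma_P}$ is the sum of $\G_{P'}$ over the children $P'$,
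\begin{equation}\label{eq:telescope}
 \A^{-1}=\sum_{P\text{ leaf}}\G_P+\sum_{P\text{ inner}}\mat F_P,\qquad \mat F_P=\G_P-\G_{P\setminus\Gamma_P}.
\end{equation}
The size of a parent is at least the square of the size of its child. A node therefore lies in at most $1+\log\log N$ inner sets. For the same reason, for every $y\in\K$ and every fixed $c>0$,
\begin{equation}\label{eq:sums}
 \sum_{P\ni y\text{ inner}}n_P^{-1}\le1,\qquad
 \sum_{P\text{ inner}}n_P^{1-c}=\sum_{z\in\K}\ \sum_{P\ni z\text{ inner}}n_P^{-c}\le CN .
\end{equation}

\subsection{The term associated with one set}\label{sec:oneset}

Fix an inner set $P$. Write $n=n_P$, $\Gamma=\Gamma_P$, and $\ell=n^{1/50}$. The columns of $\mat F_P$ are harmonic in $P\setminus\Gamma$. We show that such functions can be interpolated very accurately from few nodes, with a bounded number of weights per node.

By Lemma~\ref{lem:sep} there is a set $S$ with $\Gamma\subset S\subset P$ and
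\begin{equation}\label{eq:S}
 \#S\le Cn^{1-1/(50d)}
\end{equation}
such that the components of $P\setminus S$, called \emph{cells}, have at most $\ell$ nodes. By Lemma~\ref{lem:isolated}, the cells that are not $\ell$-isolated from $\Gamma$ contain at most $C\ell^{2d+2}\#\Gamma$ nodes in total. We add these nodes to $S$. The bound \eqref{eq:S} is preserved, because $(2d+2+1/d)/50\le1/(2d)$ for $d=2,3$. Since $P$ is connected, each cell has a neighbour in $S$. There are thus at most $C\#S$ cells.

Let $\mat W=\G_P\I_\Gamma$. For each remaining cell $X$, the matrix $\I_X\mat W$ is a sum of two blocks to which Theorem~\ref{thm:rank}(b) or its transpose applies. Hence there is a constant $m$, independent of $n$, with
\begin{equation}\label{eq:cellrank}
 \sv_{m+1}(\I_X\mat W)\le2n^{-\nu}.
\end{equation}
Let $\mat U_X$ consist of the left singular vectors of $\I_X\mat W$ for the singular values above $2n^{-\nu}$. It has $k\le m$ columns. Gaussian elimination with row pivoting selects $k$ nodes $Z_X\subset X$ such that the corresponding square submatrix $\mat U'_X$ is invertible and $\mat U_X(\mat U'_X)^{-1}$ has entries bounded by $2^k$.

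Define the $N\times N$ interpolation matrix $\Pm_P$ as follows. It equals $\mat U_X(\mat U'_X)^{-1}$ on each block $X\times Z_X$, the identity on $S\times S$, and zero elsewhere. Its nonzero columns belong to $Z=S\cup\bigcup_XZ_X$, and $\#Z\le Cn^{1-1/(50d)}$. Each row has at most $m$ nonzero entries, and $\|\Pm_P\|\le C\sqrt n$.

We have $\Pm_P\mat U_X=\mat U_X$ and $\Pm_P\I_S=\I_S$. Summing \eqref{eq:cellrank} over the cells gives $\|(\I-\Pm_P)\mat W\|\le Cn^{3/2-\nu}$. By \eqref{eq:diff} and Lemma~\ref{lem:friedrichs}, $\|(\I-\Pm_P)\mat F_P\|\le Cn^{7/2-\nu}$. Since $\mat F_P$ is symmetric,
\[
 \|\mat F_P-\Pm_P\mat F_P\Pm_P^\top\|\le(1+\|\Pm_P\|)\,\|(\I-\Pm_P)\mat F_P\|\le Cn^{4-\nu}.
\]
The product $\Pm_P\mat F_P\Pm_P^\top$ involves only the submatrix $\I_Z\mat F_P\I_Z$. Lemma~\ref{lem:fast}, applied to $P$ and to $P\setminus\Gamma$, approximates this submatrix within $2n^{-\nu}$ by a matrix $\mat C_P$. A product with $\mat C_P$ costs $C\#Z\log^{2d+2}n\le Cn^{1-c}$ operations. As $n>n_0$, we conclude that
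\begin{equation}\label{eq:oneset}
 \|\mat F_P-\Pm_P\mat C_P\Pm_P^\top\|\le Cn^{4-\nu}\le\tfrac12\,\varepsilon\,n^{-s-2}.
\end{equation}
The matrix on the left vanishes outside $P\times P$.

\subsection{The approximate inverse and its error}

Define
\begin{equation}\label{eq:B}
 \mat B=\sum_{P\text{ leaf}}\G_P+\sum_{P\text{ inner}}\Pm_P\mat C_P\Pm_P^\top,\qquad
 \mat E_{yz}=\varepsilon\sum_{P\ni y,z\text{ inner}}n_P^{-s-2}.
\end{equation}
The first inequality in \eqref{eq:schur} follows from \eqref{eq:telescope} and \eqref{eq:oneset}. Each set $P$ is connected, so $\varrho(y,z)\le n_P$ for $y,z\in P$. By \eqref{eq:sums},
\[
 \sum_z\mat E_{yz}\,\varrho(y,z)^s\le\varepsilon\sum_{P\ni y\text{ inner}}n_P^{-s-2}\,n_P\,n_P^s\le\varepsilon .
\]
This proves (i).

A product with $\mat E$ takes $CN$ operations: we sum the vector over each set going up the forest, and accumulate the weighted sums going down. The leaves in $\mat B$ cost $CN$ operations. By \eqref{eq:sums}, so do all matrices $\mat C_P$ together. Only the transfers $\Pm_P$ and $\Pm_P^\top$ are more expensive. Applied directly, they cost $C\sum_Pn_P\le CN\log\log N$. So far we have not used that $\T$ was obtained by refinement.

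\subsection{Sharing the transfers between the levels}\label{sec:hier}

Let $\lambda=\min\{2^J,\lceil\log\log N\rceil\}$. Lemma~\ref{lem:march} provides a set $R\subset\K$ with $\#R\le CN/\lambda$ and a matrix $\mat M$ such that $\mat T=\I-\A\mat M$ satisfies $\mat T=\I_R\mat T$. Transposition gives $\I=\mat T^\top\I_R+\mat M^\top\A$, and hence the exact identity
\begin{equation}\label{eq:share}
 \Pm_P=\mat T^\top(\I_R\Pm_P)+\mat M^\top(\A\Pm_P).
\end{equation}
We insert it and its transpose into \eqref{eq:B}. The matrices $\mat T$ and $\mat M$ do not depend on $P$. They are applied once before the sum over $P$, and their transposes once after it, at the cost $CN$. It remains to count the nonzero rows of $\I_R\Pm_P$ and $\A\Pm_P$, each of which has at most $C$ nonzero entries.

The matrices $\I_R\Pm_P$ have at most $\#R\,(1+\log\log N)$ nonzero rows in total. This is at most $CN(1+2^{-J}\log\log N)$.

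Next let $y\in P$ be neither in $S$ nor a neighbour of a node in $S$. Then $y$ and all its neighbours in $P$ lie in one cell $X$. The columns of $\Pm_P$ belonging to $X$ have the form $\I_X\mat w$ with $\mat w$ in the range of $\mat W$, and $[\A\I_X\mat w]_y=[\A\mat w]_y=0$. The other columns vanish at $y$ and its neighbours. Thus row $y$ of $\A\Pm_P$ is zero. By \eqref{eq:S} and \eqref{eq:sums}, the matrices $\A\Pm_P$ have at most $CN$ nonzero rows with $y\in P$ in total.

A nonzero row with $y\notin P$ belongs to a neighbour of $P$. Such a node lies in $\Gamma_{P'}$ for an ancestor $P'$ of $P$. Each $y\in\Gamma_{P'}$ is a neighbour of at most $C\log n_{P'}$ descendants of $P'$. By \eqref{eq:Gamma} and \eqref{eq:sums}, there are again at most $CN$ such rows. This proves (ii).

\subsection{The setup}\label{sec:setup}

The sets in Sections~\ref{sec:tree} and~\ref{sec:oneset} and in Lemma~\ref{lem:fast} are found by sampling and sorting; see Appendix~\ref{app:mesh}. Their total size is $CN\log^CN$. The remaining work consists of solves with principal submatrices of $\A$ and of low-rank approximations.

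The solver of Spielman and Teng \cite{ST} treats a symmetric diagonally dominant system with $k$ nonzeros to relative accuracy $\delta$ in the energy norm in expected time $O(k\log^Ck\,\log(1/\delta))$. The form $a(w,w)$ is equivalent to the sum of $|y-z|^{d-2}(w(y)-w(z))^2$ over the mesh edges, whose matrix is diagonally dominant; cf.~\cite{BHV}. Preconditioned Richardson iteration therefore applies any $\G_P$ to any fixed accuracy $N^{-C}$ in $C\#P\log^CN$ expected operations.

For low-rank approximation we use random sampling \cite{HMT}. Let $\mat H$ have $n\le N$ columns, let $k<n$, and let $\delta>0$. Let $\mat\Xi$ be an $n\times q$ matrix of independent centred Gaussians of variance $1/q$, where $q=\lceil C(k+\log N)\rceil$. Let $\mat V$ contain the first $k+1$ right singular vectors of $\mat H$. The singular values of a standard Gaussian $i\times j$ matrix, $i\le j$, lie within $\sqrt i+t$ of $\sqrt j$ with probability at least $1-2\exp(-t^2/2)$ \cite[Theorem~II.13]{DS}. With probability at least $1-N^{-C}$, for an exponent of our choice, we thus have
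\[
 \sv_{k+1}(\mat V^\top\mat\Xi)\ge\tfrac12,\qquad\|\mat\Xi\|\le3\sqrt n .
\]
Compute $\mat H'$ with $\|\mat H'-\mat H\mat\Xi\|\le\delta$. Let $\mat U$ contain its left singular vectors for the singular values above $4\sqrt n\,\delta$. We \emph{accept} $\mat U$ if it has at most $k$ columns. This happens whenever $\sv_{k+1}(\mat H)\le\delta$.

If $\mat U$ is accepted, then $\sv_{k+1}(\mat H)\le2\sv_{k+1}(\mat H\mat\Xi)\le10\sqrt n\,\delta$. The best rank-$k$ approximation $\mat H_k$ of $\mat H$ then satisfies
\[
 \|(\I-\mat U\mat U^\top)\mat H_k\|\le2\,\|(\I-\mat U\mat U^\top)\mat H_k\mat\Xi\|\le Cn\delta .
\]
Hence also $\|(\I-\mat U\mat U^\top)\mat H\|\le Cn\delta$.

We apply this procedure to the low-rank terms in Lemma~\ref{lem:fast}, with the exponent there increased by one. Each of them and its transpose can be applied by three solves. We also apply it to the matrices $\I_X\mat W$, using one product $\mat W\mat\Xi$ for all cells of $P$. Rejected cells are added to $S$. All isolated cells are accepted, so they need not be identified in advance. The middle term in \eqref{eq:oneset} becomes $Cn^{5-\nu}$, which our choice of $\nu$ allows. A union bound gives the stated probability.

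Finally, inexact solves and inexact singular value decompositions create small entries in the rows of $\A\Pm_P$ that were shown to vanish. We discard them in \eqref{eq:share}. The retained singular values are at least $N^{-\nu}$, and all factors in \eqref{eq:B} and \eqref{eq:share} have norms at most $N^C$. With a suitable accuracy $N^{-C}$ of the computations, $\mat B$ therefore changes by at most $\frac12\varepsilon N^{-s-2}$ in norm. The change is confined to the diagonal blocks of the inner roots, where the factor $\frac12$ in \eqref{eq:oneset} leaves room for it. This proves (iii) and completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:concl}

The spatial distribution of the algebraic error, including pollution, can be enclosed by bounds without unknown constants. The bounds are locally efficient up to a tail that decays with any prescribed algebraic order. Their evaluation costs $O(N\log\log N)$ operations on any shape-regular mesh, and $O(N)$ operations on hierarchies with $2^J\ge\log\log N$. The size of the coarsest problem does not enter the constants.

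Three questions are left open. We do not know whether the factor $\log\log N$ can be removed for $J=0$, whether the setup can be made linear, or whether local bounds of the same kind and cost hold for the total error. The practical size of the interpolation ranks also remains to be studied.

\appendix

\section{Auxiliary results on meshes}\label{app:mesh}

We use standard consequences of shape regularity. A free node $z$ lies in at most $C$ elements, all with diameter comparable to $h_z$. Neighbours $y,z$ satisfy $h_y\le Ch_z$ and $|y-z|\le\min\{h_y,h_z\}$. The ball $B(z,ch_z)$ contains no other node. For $w\in V$, the number $\mat w_z^2$ is comparable to $h_z^{d-2}w(z)^2$, so that $h_z^2\mat w_z^2\le C\|w\|^2_{\omega_z}$.

If $\omega_z$ meets $B(x,t)$, then $\omega_z\cap B(x,2t)$ has volume at least $c\min\{h_z,t\}^d$. Almost every point lies in at most $d+1$ patches. This gives the packing inequality
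\begin{equation}\label{eq:packing}
 \sum_{z:\ \omega_z\cap B(x,t)\ne\emptyset}\min\{h_z,t\}^d\le Ct^d .
\end{equation}

\begin{lemma}[Discrete Friedrichs inequality]\label{lem:friedrichs}
If $P\subset\K$ and $\#P\le n$, then $\|\G_P\|\le Cn^2$.
\end{lemma}

\begin{proof}
Let $w\in V(P)$ and $z\in P$. For $d=3$, Sobolev's inequality gives $\mat w_z^2\le C\|w\|^2_{L^6(\omega_z)}\le C\|\nabla w\|^2$. For $d=2$, at most $n$ mesh edges lead from $z$ to a node outside $P$, where $w$ vanishes. Along an edge of $K$, the function $w$ changes by at most $C\|\nabla w\|_K$. Hence $\mat w_z^2\le Cn\|\nabla w\|^2$. In both cases, summation over $z$ gives $\|\mat w\|^2\le Cn^2\|w\|_a^2$.
\end{proof}

There are constants $c_0\in(0,\frac12]$ and $n_1$ such that every set $P$ of $n\ge n_1$ nodes has a \emph{splitting ball}. By this we mean a ball $B(x,t)$ containing at least $c_0n$ nodes of $P$ such that $B(x,2t)$ contains at most $n/2$. Indeed, let $t_P$ be the least radius of a ball containing at least $c_0n$ nodes, and let $B(x,t)$ be any such ball with $t\le2t_P$. Then $B(x,2t)$ is covered by a bounded number of balls of radius $t/4<t_P$, and it suffices to take $c_0$ small. A random node of $P$ is the centre of such a ball with probability at least $c_0$. The splitting property can be checked by sorting distances.

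The next lemma is a form of the separator theorem of \cite{MTTV}. The short proof follows \cite{HP}.

\begin{lemma}\label{lem:sep}
For $P\subset\K$ and $k\ge1$ there is a set $S\subset P$ with $\#S\le Ck^{-1/d}\#P$ such that all components of $P\setminus S$ have at most $k$ nodes.
\end{lemma}

\begin{proof}
For $k<n_1$ take $S=P$. Otherwise, let $n=\#P>k$ and take a splitting ball $B(x,t)$. Consider a sphere about $x$ with radius uniformly distributed in $(t,2t)$. It meets $\omega_z$ with probability at most $\min\{h_z/t,1\}$. By \eqref{eq:packing} and H\"older's inequality, some such sphere meets the patches of at most $Cn^{1-1/d}$ nodes of $P$. It can be found by sorting. We put these nodes into $S$. The rest falls into two parts with no edge between them, each with at most $(1-c_0)n$ nodes.

Repeat this for all parts with more than $k$ nodes. When a part $P'$ is split, charge $C(\#P')^{-1/d}$ to each of its nodes. The charges of one node are dominated by a geometric series with sum $Ck^{-1/d}$.
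\end{proof}

Two sets are \emph{$\ell$-separated} if, for some ball $B(x,t)$, one of them lies in $B(x,t)$ and the other is disjoint from $B(x,\ell t)$. A set $X$ is \emph{$\ell$-isolated} from $\Gamma$ if $\Gamma$ is the union of two sets, each $\ell$-separated from $X$. Two sets are needed on strongly graded meshes, where $X$ may surround a part of $\Gamma$. A similar dichotomy occurs for approximate Voronoi diagrams \cite{AMM}.

\begin{lemma}\label{lem:isolated}
Let $\emptyset\ne\Gamma\subset\K$ and $\ell\ge2$. Consider pairwise disjoint connected subsets of $\K\setminus\Gamma$, each with at most $\ell$ nodes. At most $C\ell^{2d+1}\#\Gamma$ of them are not $\ell$-isolated from $\Gamma$.
\end{lemma}

\begin{proof}
For $i\in\mathbb Z$, choose a maximal subset $\Gamma^i\subset\Gamma$ with mutual distances greater than $2^i$. Proceeding from large to small $i$, we can arrange that $\Gamma^{i+1}\subset\Gamma^i$. Every point of $\Gamma$ is within $2^i$ of $\Gamma^i$.

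Fix an integer $L\ge1$. Call a pair $(i,x)$ with $x\in\Gamma^i$ \emph{active} if another point of $\Gamma^{i-L}$ lies in $B(x,2^{i+L})$. If such an $x$ belongs to $\Gamma^{i+L+1}$, then this other point does not, and different $x\in\Gamma^{i+L+1}$ have different such points. There are thus at most $2(\#\Gamma^{i-L}-\#\Gamma^{i+L+1})$ active pairs for each $i$. In total there are at most $2(2L+1)\#\Gamma$.

Let $X$ be one of the given sets. Let $z\in X$ maximize $h_z$, and let $2^i\le h_z<2^{i+1}$. Then $X\subset B(z,\ell h_z)$. If $\Gamma$ misses $B(z,\ell^2h_z)$, then $X$ is isolated. Otherwise there is $x\in\Gamma^i$ with $|x-z|\le2\ell^2h_z$. Every $y\in X$ differs from the node $x$ and satisfies $h_y\ge C^{-\ell}h_z$. Therefore
\[
 C_1^{-\ell}\,2^i\le|y-x|\le6\ell^2\,2^i\qquad\forall y\in X,
\]
with a constant $C_1$. Choose $L\le C\ell$ such that $\ell2^{-L}<C_1^{-\ell}$ and $6\ell^3\le2^{L-1}$. If $(i,x)$ is not active, each point of $\Gamma$ lies in $B(x,2^{i-L})$ or outside $B(x,2^{i+L-1})$. Then $X$ is isolated. By \eqref{eq:packing}, each active pair arises from at most $C\ell^{2d}$ nodes $z$.
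\end{proof}

\section{Low-rank approximation}\label{app:rank}

\subsection{A local estimate}

Fix $P\subset\K$, a point $x$, and a radius $t'$, and write $B_\rho=B(x,\rho)$. Let $\mathcal H$ be the space of all $w\in V(P)$ that are harmonic at the nodes of $P\cap B_{t'}$. The next lemma combines the Caccioppoli and Poincar\'e inequalities, as in \cite{BH,FMP}.

\begin{lemma}\label{lem:step}
Let $0<\delta\le\rho$, $\rho+4\delta\le t'$, and $0<\kappa\le1$. There is a subspace of $\mathcal H$ of codimension at most $C(\rho/(\kappa\delta))^d$ in which every $w$ coincides on $B_\rho$ with some $w'\in V(P)$ satisfying
\[
 \|\nabla w'\|\le\kappa\,\|\nabla w\|_{B_{\rho+4\delta}} .
\]
The constant $C$ depends only on $\gamma$ and $\Lambda$.
\end{lemma}

\begin{proof}
We impose two sets of linear conditions. First, $w(z)=0$ whenever $h_z>\delta$ and $\omega_z$ meets $B_{\rho+2\delta}$. Second, we take a grid of cubes of diameter $c_1\kappa\delta$, with $c_1\le1$, and require that $w$ have zero mean on each cube meeting $B_{\rho+3\delta}$. By \eqref{eq:packing}, the number of conditions is as stated.

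Let $\chi$ be a function with Lipschitz constant $1/\delta$ that equals one on $B_{\rho+\delta}$ and vanishes outside $B_{\rho+2\delta}$. Define $\mat w'_z=\chi(z)\mat w_z$. If $\mat w_z\ne0$ and $\omega_z$ meets $B_\rho$, then $h_z\le\delta$ and so $\chi(z)=1$. Thus $w'=w$ on $B_\rho$. By the symmetry of $\A$,
\[
 \|w'\|_a^2=\sum_y\chi(y)^2\,\mat w_y\,[\A\mat w]_y-\frac12\sum_{y,z}\A_{yz}\bigl(\chi(y)-\chi(z)\bigr)^2\mat w_y\mat w_z .
\]
The first sum vanishes because $w\in\mathcal H$. In a nonzero term of the second sum, $y$ and $z$ are neighbours, and both patches meet $B_{\rho+2\delta}$. By the first set of conditions, both patches lie in $B_{\rho+3\delta}$. The term has modulus at most $\delta^{-2}h_yh_z|\mat w_y\mat w_z|$. Poincar\'e's inequality on the cubes now gives
\[
 \|\nabla w'\|^2\le C\delta^{-2}\|w\|^2_{B_{\rho+3\delta}}\le Cc_1^2\kappa^2\|\nabla w\|^2_{B_{\rho+4\delta}} .
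\]
It remains to choose $c_1$ small.
\end{proof}

\subsection{Blocks of the inverse}

Part (a) of the next theorem is of the type known from hierarchical matrices. Part (b), in which the rank does not depend on $n$, is the key to Theorem~\ref{thm:main}.

\begin{thm}\label{thm:rank}
Let $\nu>0$, let $n\ge C$, and let $P\subset\K$ with $\#P\le n$. Let $X,Y\subset P$ satisfy $X\subset B(x,t)$ and $Y\cap B(x,t')=\emptyset$. Then $\sv_{k+1}(\I_X\G_P\I_Y)\le n^{-\nu}$ holds
\begin{itemize}
\item[(a)] with $k\le C\theta^{-d}\log^{d+1}n$, if $t'\ge(1+\theta)t$ and $0<\theta\le1$;
\item[(b)] with $k\le C$, if $t'\ge n^{1/50}\,t$.
\end{itemize}
The constant $C$ depends only on $\gamma$, $\Lambda$, and $\nu$.
\end{thm}

\begin{proof}
For any vector $\mat b$, the function with coefficients $\mat w=\G_P\I_Y\mat b$ belongs to $\mathcal H$. By Lemma~\ref{lem:friedrichs}, $\|\nabla w\|\le Cn\|\mat b\|$. We will find a subspace of $\mathcal H$ of codimension at most $k$ in which every $w$ coincides on $B_t$ with some $w'\in V(P)$ such that
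\begin{equation}\label{eq:goal}
 \|\nabla w'\|\le n^{-\nu-3}\|\nabla w\| .
\end{equation}
For such $w$ we have $\|\I_X\mat w\|\le\|\mat w'\|\le Cn\|\nabla w'\|\le Cn^{-\nu-1}\|\mat b\|$. The assertion then follows from the min-max principle.

(a) Put $q=\lceil(\nu+3)\log n\rceil$ and $\delta=\theta t/(4q)$. Apply Lemma~\ref{lem:step} with $\kappa=\frac12$ and $\rho=t+4i\delta$ for $i=0,\dots,q-1$. The intersection of the $q$ subspaces has codimension at most $Cq(q/\theta)^d$, and \eqref{eq:goal} holds in it.

(b) Put $q=\lfloor(\log n)/50\rfloor-1$, so that $q\ge(\log n)/100$. Put $\kappa=2^{-200(\nu+3)}$. Consider on $\mathcal H$ the quadratic forms
\[
 Q_i(w)=\|\nabla w\|^2_{B_{2^it}},\qquad Q_1\le Q_2\le\dots\le Q_{q+1}.
\]
Apply Lemma~\ref{lem:step} with $\rho=2^it$ and $\delta=\rho/4$. It gives a positive integer $k_0\le C\kappa^{-d}$ such that, for each $i\le q$, the inequality $Q_i\le\kappa^2Q_{i+1}$ holds on a subspace of codimension at most $k_0$. Intersecting these subspaces would cost a factor $q$. We compare determinants instead.

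Suppose that $Q_1-\kappa^qQ_{q+1}$ is positive definite on a subspace of dimension $2k_0$. Restrict all forms to this subspace and fix a basis. The forms are positive definite there. The eigenvalues of $Q_i$ relative to $Q_{i+1}$ are at most one, and at least $k_0$ of them are at most $\kappa^2$. Therefore
\[
 (\kappa^q)^{2k_0}<\frac{\det Q_1}{\det Q_{q+1}}=\prod_{i=1}^q\frac{\det Q_i}{\det Q_{i+1}}\le\kappa^{2k_0q},
\]
which is impossible. Hence $Q_1-\kappa^qQ_{q+1}$ has fewer than $2k_0$ positive eigenvalues, and it is nonpositive on a subspace of codimension less than $2k_0$. Intersect this subspace with the one from Lemma~\ref{lem:step} for $\rho=t$ and $\delta=t/4$. The codimension is at most $3k_0$, and
\[
 \|\nabla w'\|^2\le Q_1(w)\le\kappa^q\|\nabla w\|^2\le n^{-2(\nu+3)}\|\nabla w\|^2 . \qedhere
\]
\end{proof}

\subsection{Products with submatrices of the inverse}

The recursion below splits a set along a thin shell, as in the pair decompositions of \cite{AH}. Its low-rank terms involve only local solves, which is what makes the setup fast.

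\begin{lemma}\label{lem:fast}
Let $\nu>0$, $n\ge C$, and $Z\subset P\subset\K$ with $\#P\le n$. There is a matrix, supported in $Z\times Z$, that differs from $\I_Z\G_P\I_Z$ by at most $n^{-\nu}$ in norm and can be applied in $C\#Z\log^{2d+2}n$ operations.
\end{lemma}

\begin{proof}
Put $q=\lceil\log n\rceil$. We treat sets $P'\subset P$ recursively, starting with $P$. If $\#P'<n_1$, we store $\G_{P'}$. Otherwise we take a splitting ball $B(x,t)$ for $P'$ and divide $B(x,2t)\setminus B(x,t)$ into $q$ concentric shells of equal width. Fewer than $q/3$ shells contain more than the fraction $3/q$ of $P'$, and the same holds for $P'\cap Z$. Choose a shell $B(x,t_2)\setminus B(x,t_1)$ that contains at most this fraction of both sets. Put
\[
 P_1=P'\cap B(x,t_2),\quad P_2=P'\setminus B(x,t_1),\quad X_1=P'\cap B\bigl(x,\tfrac{t_1+t_2}2\bigr),\quad X_2=P'\setminus X_1 .
\]
By \eqref{eq:diff},
\[
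 \G_{P'}-\I_{X_1}\G_{P_1}-\I_{X_2}\G_{P_2}=\sum_{i=1}^2\bigl(\I_{X_i}\G_{P'}\I_{P'\setminus P_i}\bigr)(\I-\A\G_{P_i}).
\]
Apply Theorem~\ref{thm:rank}(a), with $\theta=1/(4q)$ and the exponent $\nu+4$, to the block for $i=1$ and to the transposed block for $i=2$. Together with Lemma~\ref{lem:friedrichs}, it shows that the right-hand side is within $Cn^{-\nu-2}$ of a matrix of rank at most $C\log^{2d+1}n$. We store the factors of this matrix restricted to $Z$, and continue with $P_1$ and $P_2$.

Since $\#P_i\le(1-c_0)\#P'$, there are at most $C\log n$ generations. The sum of the numbers $\#P'$ over a generation grows by at most the factor $1+3/q$ in each step. It therefore stays below $Cn$. In the same way, the sum of the numbers $\#(P'\cap Z)$ stays below $C\#Z$, which gives the cost. There are at most $Cn\log n$ sets, so the total error is at most $Cn^{-\nu-1}\log n\le n^{-\nu}$.
\end{proof}

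\section{Marching on uniformly refined meshes}\label{app:march}

Marching solves each equation for the unknown at a neighbouring node \cite{BR}. Its growth is exponential in the number of steps, so we use it only in small blocks.

\begin{lemma}\label{lem:march}
Let $\lambda$ be an integer with $1\le\lambda\le2^J$. There exist a set $R\subset\K$ with $\#R\le CN/\lambda$ and a matrix $\mat M$ with $\|\mat M\|\le C^\lambda$ such that all rows of $\I-\A\mat M$ outside $R$ vanish. The matrix $\mat M$ does not couple different components of $\K$. Both $\mat M$ and $\mat M^\top$ can be set up and applied in $CN$ operations.
\end{lemma}

\begin{proof}
For $\lambda\le2$ take $\mat M=0$ and $R=\K$. Otherwise $J\ge2$, and so $N\ge c\,2^{Jd}\#\T_0$.

Fix an element of $\T_0$. In suitable affine coordinates $\xi_1,\dots,\xi_d$, its refinement is a part of the standard triangulation of the lattice $\mathbb Z^d$ \cite{Bey}. Let $v_1,\dots,v_d$ be the lattice unit vectors and $v_0=-(v_1+\dots+v_d)$. The vertices of each fine simplex form a closed path that takes each of the steps $v_0,\dots,v_d$ once. Put $g_0=0$ and $g_i=\nabla\xi_i$. The barycentric coordinate of the vertex entered by $v_j$ and left by $v_i$ has the gradient $g_j-g_i$.

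The points $g_0,\dots,g_d$ span a nondegenerate simplex. We claim that it has a vertex $g_i$ at which all angles between edges are at most $\pi/2-c$. For $d=2$, take the smallest angle. For $d=3$, the twelve face angles sum to $4\pi$, so the three angles at some vertex sum to at most $\pi$. Each of them is less than the sum of the other two, and is therefore acute. The bound is uniform, because the shapes permitted by $\gamma$ form a compact set.

Fix this index $i$, and let $y$ and $y+v_i$ be nodes in the interior of the coarse element. The only linear relation among the steps is that their sum vanishes. Hence the two nodes are consecutive in the path of every fine simplex containing both. On such a simplex, for some distinct indices $j,k\ne i$,
\[
 \nabla\phi_y\cdot\nabla\phi_{y+v_i}=-(g_j-g_i)\cdot(g_k-g_i)\le-c\,h_y^{-2}.
\]
Since $\alpha$ is a scalar between $1$ and $\Lambda$, it follows that $|\A_{y,y+v_i}|\ge c$.

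Let $\mu$ be the linear functional with $\mu(v_i)=d$ and $\mu(v_j)=-1$ for $j\ne i$. The difference of two neighbouring or equal nodes is the sum of a proper subset of the steps. On all such sums other than $v_i$ we have $\mu\le d-1$. Consequently,
\begin{equation}\label{eq:triangular}
 \A_{y,y'+v_i}\ne0\quad\Longrightarrow\quad y'=y\ \text{ or }\ \mu(y')<\mu(y).
\end{equation}

Cut the coarse element into blocks by lattice cubes of side $\lambda$. In each block, let $D$ be the set of nodes whose distance from the boundary of the block, in the maximum norm of the lattice, is at least three. By \eqref{eq:triangular}, the submatrix of $\A$ with rows $D$ and columns $D+v_i$ is triangular when ordered by $\mu$. Its diagonal is bounded away from zero, and $\mu$ takes at most $C\lambda$ values on $D$. Its inverse therefore has norm at most $C^\lambda$, and it is applied by substitution in $C\#D$ operations.

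Let $\mat M$ be the sum of these inverses, padded with zeros, over all blocks of all coarse elements. The nodes in $D+v_i$ have no neighbours in other blocks, so $\I_D(\I-\A\mat M)=0$ for every $D$. Substitution only couples nodes joined by paths. Let $R$ consist of the nodes outside all sets $D$. Each coarse element contains at most $C2^{Jd}/\lambda$ of them, and hence $\#R\le CN/\lambda$.
\end{proof}

\end{document}
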